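# Online Markov Decoding: Exact Ratios and a Divisibility Law for Peek Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Peek Search decodes a Markov model online by repeatedly maximizing a discounted reward over the steps it can see. We determine the latencies at which it is an optimal deterministic algorithm. For latency $L$ and effective diameter $D$, it is optimal if and only if $L+1-D$ divides $D$. The optimal competitive ratio is then $(m+1)^{m+1}/m^m$, where $m=D/(L+1-D)$. At every other latency we give a strictly better algorithm. We also prove that randomization helps at every latency, and that its advantage persists in the leading term as $L$ grows. For fully connected first order models, the coefficient of $1/L$ in the optimal deterministic ratio was known to lie between $1$ and $4$. We place it between $\ln 4$ and $7/4$.

## 1 Introduction

Markov models are used to label speech, text and genome sequences, often while the data are still arriving. In a model of order $n$, decoding asks for a state sequence that maximizes

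$$\sum_{t=1}^T R_t(y_t\mid y_{t-n},\dots,y_{t-1}),$$

where the reward function $R_t$ is determined by the observations. The Viterbi algorithm [3] finds such a sequence after reading the whole input. An algorithm with *latency* $L$ must output $y_t$ when it has seen only $R_1,\dots,R_{t+L}$.

Online versions of the Viterbi algorithm wait for the candidate paths to merge [4], or trade delay against uncertainty [5]. Worst-case guarantees under a hard latency bound go back to Jayram, Kimbrel, Krauthgamer, Schieber and Sviridenko [2]. Their benefit task systems are fully connected first order models, and they introduced discounting and intermittent resets for them.

Garg and Pichkhadze [1] treated order $n$ and diameter $\Delta$, and identified $D=\Delta+n-1$ as the relevant parameter. Their main algorithm, *Peek Search*, uses discounting. A second algorithm, *Peek Reset*, has a better guarantee once $L$ is large. Their lower bound meets neither guarantee. It never exceeds $5/2$ for $L\ge D$, while the guarantee of Peek Search at $L=D$ is about $eD$. We ask at which latencies, if any, discounting is the best that a deterministic algorithm can do.

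### Our contributions

The answer is arithmetic. Peek Search is optimal exactly at the latencies $L=D-1+k$ with $k$ a divisor of $D$. For $D=6$, it is optimal at $L=6,7,8,11$, and suboptimal at $L=9,10$ and at every $L\ge12$. The proof has three parts: an exact analysis of Peek Search, a matching lower bound in the divisible case, and a better algorithm in every other case.

We also show that the randomized algorithm of [1] cannot be derandomized without loss at any latency. As $D/L\to0$, the best deterministic ratio exceeds $1$ by between $\ln4$ and $7/4$ times as much as the randomized guarantee does.

Several ingredients are borrowed. The comparison between keeping a plan and joining the optimal path comes from [1, 2]. Our prefix optima are work functions in the sense of task systems [6]. Our first lower bound adapts the escalating weights of Woeginger's adversary for interval scheduling [7]; see also [8]. We claim no novelty for the single case $L=D=1$, where, to our recollection, [2] already shows that the ratio $4$ is optimal.

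**Table 1.** Bounds on the optimal deterministic ratio $\rho^*$. Here $m=D/(L+1-D)$ and $P(m)=(m+1)^{m+1}/m^m$.

| Setting | Bounds stated in [1] | This paper |
|---|---|---|
| $m$ an integer | $\rho^*\le P(m)$ | $\rho^*=P(m)$ |
| $m$ not an integer | $\rho^*\le P(m)$ | $P(\lfloor m\rfloor)\le\rho^*<P(m)$ |
| Lower bound as $m\to0$ | $1+(1-o(1))\,m$ | $1+(\ln4-o(1))\,m$ |
| Upper bound using resets | $1+\dfrac{2D(D+1)}{L+1-8D}$ | $1+\dfrac{7m}{4-7m}$ |
| The same for $D=1$ | $1+\dfrac4{L-7}$ | $1+\dfrac7{4L-7}$ |

## 2 Overview of our results

A model consists of an order $n$ and a finite directed graph of allowed transitions. It has *diameter* $\Delta$ if every state can be reached from every state in exactly $\Delta$ transitions. The definition in [1] says "at most $\Delta$", but the proofs there use the exact form. The two agree when all states have self-loops, and our lower bounds hold under both.

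A *path* $y=(y_1,y_2,\dots)$ is a walk in the graph, preceded by dummy states. We write $r_t(y)=R_t(y_t\mid y_{t-n},\dots,y_{t-1})$, and set $r_t=0$ outside $1\le t\le T$. Rewards are nonnegative and may vary arbitrarily with time, as in the lower bounds of [1]. We assume $L\ge D$ and put

$$N=L+1,\qquad k=N-D,\qquad m=\frac Dk,\qquad P(m)=\frac{(m+1)^{m+1}}{m^m},\qquad P(0)=1 .$$

An algorithm that has fixed its states before time $t$ can *join* any path $y$. It walks to $y_{t+\Delta-1}$ and follows $y$ from there, and so receives $r_s(y)$ at all times $s\ge t+D$. If it has output nothing yet, it simply follows $y$.

Let $OPT$ be the largest total reward of a path, and let $ON$ be the reward of the online algorithm. The *competitive ratio* of the algorithm is the least $\rho$ such that $OPT\le\rho\cdot ON$ for all rewards and all models of order $n$ and diameter $\Delta$. Let $\rho^*$ be the infimum of this ratio over deterministic algorithms with latency $L$.

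**Theorem 1.** *Let $n,\Delta\ge1$ and $L\ge D$. Peek Search with its best discount factor has competitive ratio exactly $P(m)$. If $k$ divides $D$, then $\rho^*=P(m)$. Otherwise $P(\lfloor m\rfloor)\le\rho^*<P(m)$.*

Theorem 1 combines Theorems 2, 3 and 5. Section 3 computes the ratio of Peek Search, and Section 4 improves on it when $k\nmid D$. Section 5 gives a larger improvement at high latency. Section 6 presents the lower bounds. The main text contains sketches, and the supplementary material contains complete proofs.

## 3 Peek Search

Fix $\gamma\in(0,1)$. At time $t$, Peek Search computes

$$V_t=\max_z\ \sum_{j=0}^{L}\gamma^j r_{t+j}(z)$$

over the paths $z$ that agree with its outputs so far, and outputs the next state of a maximizer. To compare it with other algorithms, we first show that its analysis in [1] is tight.

**Theorem 2.** *For every $\gamma\in(0,1)$ and every tie-breaking rule, the competitive ratio of Peek Search is $1/(\gamma^D-\gamma^N)$. The minimum over $\gamma$ is $P(m)$, attained when $\gamma^k=D/N$.*

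*Proof (Sketch).* Rewards that grow slightly faster than $\gamma^{-t}$ make the algorithm abandon each plan before it pays. When the growth slows, the algorithm completes one plan and misses the last $D$ rewards. ∎

## 4 Peek Probe

Suppose that $k\nmid D$, and let $\gamma^k=D/N$. Define

$$\sigma_t(y)=\sum_{j=D}^{L}\gamma^jr_{t+j}(y),\qquad G_t=\max_y\sum_{i\le t}\sigma_i(y),\qquad x_t=G_t-G_{t-1}.$$

Let the *leader* $y^t$ be a path that attains $G_t$. It can be found at time $t$ by a Viterbi recursion with reweighted rewards.

*Peek Probe* holds a *plan*, which is a path that agrees with its outputs. It also holds *credits* $f_s\ge0$, which are lower bounds on the rewards of the plan. It starts at time $1-L$ with any plan and zero credits; steps before time $1$ are only simulated. At each time $t$ it makes one of three moves and then outputs the state of its plan.

- **Keep.** Leave the plan and the credits unchanged.
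- **Join.** Join $y^t$. Set $f_s=r_s(y^t)$ for $t+D\le s\le t+L$, and all other credits to $0$.
- **Search.** Adopt a path $z$ that attains $V_t$. Set $f_s=r_s(z)$ for $t\le s\le t+L$, and all other credits to $0$.

Let $S_t=\sum_{j=0}^{L-1}\gamma^jf_{t+j}$ be the value of the credits before the move. The *defect* at time $t$ is

$$d_t=V_t-\min\{S_t,x_t\}.$$

The moves are grouped into *episodes*, governed by the constants

$$H=k\lceil D/k\rceil,\qquad J=3L^2,\qquad \varepsilon_j=\frac{(2N+1)^{\,j-J-1}}{5L}.$$

An episode that starts at time $t_0$ records $u=S_{t_0}$ and an index $b\in\{0,\dots,L-1\}$ that maximizes $\gamma^bf_{t_0+b}$. At time $t_0+j$, for $j=0,1,\dots$, it acts as follows.

1. If $d_{t_0+j}\ge\varepsilon_ju$, it plays Search and ends. A new episode starts at the next step.
2. Otherwise, it plays Join if $j\in\{b,b+H,b+2H,\dots\}$, and Keep if not.

**Theorem 3.** *If $k\nmid D$, the competitive ratio of Peek Probe is at most $P(m)/(1+\eta)$, where $\eta=2^{-J}\varepsilon_0/(6N(J+1))>0$.*

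*Proof (Sketch).* A Search move gains over the guarantee of Peek Search in proportion to the defect. If all defects vanish, the discounted rewards $p_s=\gamma^sr_s$ of a leader satisfy

$$p_{t+D+k}=p_{t+D}-\gamma^t\cdot(\text{credit collected at time }t).$$

Collecting in the residue class $i$ modulo $k$ therefore drains the class $i+D$. These classes differ when $k\nmid D$. Rule 2 collects repeatedly from a class that it never drains, although the total discounted credit is at most $u$. So a defect must appear within $J$ steps. The thresholds grow fast enough for that defect to pay for the earlier moves. ∎

The gain $\eta$ does not depend on the horizon or the number of states, but it is extremely small. Its role is to decide optimality. The next algorithm gives a substantial gain when $m$ is small.

## 5 Peek Charge

For real $\tau$, define

$$M(\tau)=\max_y\sum_{s\le\tau}r_s(y),\qquad \ell(\tau)=M(\tau+D)-M(\tau).$$

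Let $h=5k/14$ and $c=7/(4k)$. Like Peek Reset, *Peek Charge* works in phases. It starts with $\tau_0=0$. Given $\tau_i$, it chooses $\tau_{i+1}\in[\tau_i+h,\tau_i+k]$ such that

$$\ell(\tau_{i+1})\ \le\ c\int_{\tau_i+h}^{\min\{\tau_{i+1}+h,\ \tau_i+k\}}\ell(s)\,ds. \tag{1}$$

Phase $i$ consists of the integer times in $(\tau_i,\tau_{i+1}]$. At its start, the algorithm joins a path that attains $M(\tau_{i+1})$.

**Theorem 4.** *A point satisfying (1) always exists. For $m<4/7$, the competitive ratio of Peek Charge is at most $1+7m/(4-7m)$.*

*Proof (Sketch).* A reset at $\tau$ costs at most $\ell(\tau)$. Inequality (1) holds on average under a suitable distribution of $\tau_{i+1}$. It charges the resets to disjoint parts of $\int\ell=D\cdot OPT$. ∎

## 6 Lower Bounds

Both lower bounds use a model made of parallel lanes. Entering a lane costs $D$ steps, and a lane stops paying $N$ steps after the algorithm first enters it.

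**Theorem 5.** *For all $n,\Delta\ge1$ and $L\ge D$, we have $\rho^*\ge P(\lfloor m\rfloor)$.*

*Proof (Sketch).* The adversary offers one prize every $k$ steps. To collect a prize, the algorithm must give up the next $\lfloor m\rfloor$. The prizes grow at a slowly decreasing rate until it does so, or until it has already given up too much. ∎

**Theorem 6.** *For all $n,\Delta\ge1$ and $L\ge D$,*

$$\rho^*\ \ge\ \frac1{2^{1/(m+1)}-1}\ >\ 1+m .$$

*The middle expression is $1+(\ln4)\,m+O(m^2)$ as $m\to0$.*

*Proof (Sketch).* The prizes double every $N$ steps, and return to their initial size whenever the algorithm settles in a new lane. Frequent changes of lane miss many small prizes, and rare changes miss large ones. ∎

Randomized Peek Search has ratio at most $1+m$ on inputs fixed in advance [1, Theorem 3]. By Theorem 6, it beats every deterministic algorithm at every latency $L\ge D$. By Theorem 1, $\rho^*/(1+m)\to e$ as $m\to\infty$.

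The exact value of $\rho^*$ for non-integer $m$ remains open, as does the leading constant between $\ln 4$ and $7/4$. Our lower bounds are approached as the number of states grows, so a fixed small model may allow a better ratio.

# Supplementary Material

We first build the model used in Theorems 2, 5 and 6, and then prove the theorems in order. Intervals of times are sets of integers, except in Appendix D.

## A The lane model

Fix a horizon $T$ and an alphabet of $T+1$ letters. The states are the words of length $\Delta$. A transition deletes the first letter and appends any letter. This de Bruijn graph has diameter $\Delta$ in both senses of Section 2.

The *letter* of a path at time $t\ge1$ is the last letter of $y_t$. A *run* is a maximal interval of times with the same letter. For $s>D$, the states $y_{s-n},\dots,y_s$ determine the letters at times $s-D,\dots,s$.

Fix a deterministic algorithm. For $D<s\le T$, call a path *paid at $s$* if its letters at times $s-D,\dots,s$ are equal and the algorithm did not use that letter at any time up to $s-N$. The reward at time $s$ is a *prize* $w_s\ge0$ for paths paid at $s$. All other rewards are $0$.

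These are rewards of order $n$. The function $R_s$ is revealed only after the outputs up to time $s-N$ are fixed. The construction is therefore legal, and $w_s$ may also depend on those outputs.

**Lemma 1.**

- (a) $OPT=\sum_sw_s$.
- (b) *If the algorithm is paid at $s$, then its run containing $s$ starts in $[s-L,s-D]$.*
- (c) *The algorithm is paid at no more than $k$ of any $N$ consecutive times.*

*For times up to $t+L$, (b) and (c) also hold for every path that agrees with the algorithm before time $t$.*

*Proof.* The algorithm leaves some letter unused, and the path with that constant letter receives every prize. This gives (a).

In (b), the run contains $s-D$ and does not contain $s-N$.

For (c), if the paid times lie in one run, there are at most $k$ of them by (b). Otherwise, take two paid times in different runs. The first $D$ times of the later run lie between them and are unpaid, which leaves at most $N-D=k$.

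The last claim holds because $s\le t+L$ implies $s-N<t$. ∎

## B Peek Search

*Proof of Theorem 2.* The proof of [1, Theorem 1] shows that $ON\ge(\gamma^D-\gamma^N)\,OPT$ for every $\gamma\in(0,1)$. This also follows from (5) below, whose terms $z_t$ are nonnegative when every move is Search.

For the converse, fix $\xi>0$ and a large integer $A$. Use the lane model with $T=A+D+L$ and $w_s=\gamma^{-s}p_s$. Let $p_s$ be strictly increasing on $[D+1,A+L]$ with values in $(1,1+\xi]$, and let $p_s=1$ on $[A+L+1,T]$. At time $t$, Peek Search maximizes the sum of $p_s$ over the paid times in $[t,t+L]$.

Let $t\le A$. By Lemma 1(c), a candidate path has at most $k$ such times. The $k$ largest values of $p$ in the window are those on $[t+D,t+L]$, and starting an unused letter at time $t$ collects them all. So every maximizer is paid at exactly these times of the window. They lie in one run, which starts at $t$ by Lemma 1(b). Its letter is unused, because it is paid at $t+L$. Hence the algorithm earns nothing up to time $A$, and starts an unused letter at time $A$.

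No continuation is then paid before $A+D$. The interval $[A+D,T]$ has $N$ elements, so at most $k$ of them are paid. Keeping the letter collects $[A+D,A+L]$, where $p$ is strictly larger than on the rest of the interval. No other continuation collects all these times. By induction, the algorithm keeps the letter through time $A+L$. By Lemma 1(c), it earns nothing afterwards. Therefore

$$ON\le(1+\xi)\,\gamma^{-T}\,\frac{\gamma^D-\gamma^N}{1-\gamma},\qquad OPT\ge\gamma^{-T}\,\frac{1-\gamma^{T-D}}{1-\gamma}.$$

Letting $A\to\infty$ and $\xi\to0$ gives the claimed ratio.

With $v=\gamma^k$, we have $\gamma^D-\gamma^N=v^m(1-v)$. Its maximum is $1/P(m)$, attained at $v=m/(m+1)=D/N$. ∎

## C Peek Probe

We run the algorithm at all times $t\ge1-L$. The quantities $V_t$, $S_t$ and $x_t$ vanish for $t>T$.

Let $U_t=\sum_{j=0}^L\gamma^jf_{t+j}$ and $e_t=f_t$, both evaluated after the move at time $t$. Credits never exceed the rewards of the plan, so

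$$ON\ge\sum_te_t,\qquad\text{and by definition}\qquad\gamma S_{t+1}=U_t-e_t. \tag{2}$$

The maximum that defines $V_t$ ranges over, among others, the current plan, joining a path $y$ now, and following the plan for one step before joining $y$. Hence, for every $y$,

$$V_t\ge S_t,\qquad V_t\ge\sigma_t(y),\qquad V_t\ge f_t+\sigma_t(y)-\gamma^Dr_{t+D}(y), \tag{3}$$

where $f_t$ is the credit before the move.

The definition of the leader gives $0\le x_t\le\sigma_t(y^t)$. Keep, Join and Search produce $U_t=S_t$, $\sigma_t(y^t)$ and $V_t$ respectively. So $d_t\ge0$, and every move satisfies

$$V_t-d_t\le U_t\le V_t\le S_t+d_t. \tag{4}$$

Define the *surplus* $z_t=U_t-\gamma S_t-(1-\gamma)x_t$. By (2), $\sum_t(U_t-\gamma S_t)=\sum_te_t$. Also $\sum_tx_t=G_T=OPT\cdot\sum_{j=D}^L\gamma^j$. Thus

$$ON\ \ge\ (1-\gamma)\sum_tx_t+\sum_tz_t,\qquad (1-\gamma)\sum_tx_t=(\gamma^D-\gamma^N)\,OPT. \tag{5}$$

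So far $\gamma$ was arbitrary. For $\gamma^k=D/N$ we have

$$2^{-k}\le\frac1{k+1}\le\gamma^k=1-\frac kN\le\Big(1-\frac1N\Big)^k.$$

Hence $\gamma\ge1/2$ and $1-\gamma\ge1/N$. A Search move has $z_t=\gamma(V_t-S_t)+(1-\gamma)(V_t-x_t)$, and every move has $z_t\ge U_t-V_t$. Consequently

$$z_t\ge d_t/N\ \text{ for Search},\qquad z_t\ge-d_t\ \text{ for every move}. \tag{6}$$

Now consider one episode, and shift time so that it starts at $0$. By (2) and (4), $\gamma^te_t+\gamma^{t+1}S_{t+1}\le\gamma^tS_t+d_t$ for $t\ge0$. Summing gives

$$\gamma^jS_j+\sum_{t=0}^{j-1}\gamma^te_t\ \le\ u+\sum_{t=0}^{j-1}d_t. \tag{7}$$

The thresholds form a geometric sequence, so

$$\sum_{i=0}^{j-1}\varepsilon_i\le\frac{\varepsilon_j}{2N}. \tag{8}$$

**Lemma 2.** *If $k\nmid D$, every episode ends at some step $j\le J$.*

*Proof.* If $u=0$, the episode ends at step $0$. Suppose that $u>0$ and that the episode survives steps $0,\dots,J$. By (8),

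$$\delta:=\sum_{t=0}^Jd_t<\frac u{5L}.$$

Since $k\nmid D$, we have $H-k<D<H\le L$.

Fix a Join time $a=b+iH$ with $0\le i<2L$. Then $a+D\le2L^2+L-1\le J$. Put

$$y=y^a,\qquad p_s=\gamma^sr_s(y),\qquad \varphi_t=V_t-\sigma_t(y)\ge0.$$

*The leader is nearly optimal at every earlier step.* We have

$$\sum_{t=0}^a\sigma_t(y)\ \ge\ G_a-G_{-1}=\sum_{t=0}^ax_t\ \ge\ \sum_{t=0}^a(V_t-d_t).$$

Hence $\sum_{t=0}^a\varphi_t\le\delta$.

*The leader has a large reward at time $b+D$.* The moves before step $b$ are Keep moves. So the credit $f_b$ is unchanged when step $b$ begins, and $\gamma^bf_b\ge u/L$ by the choice of $b$. The third inequality in (3) gives $\gamma^Dr_{b+D}(y)\ge f_b-\varphi_b$. Therefore

$$p_{b+D}\ \ge\ u/L-\varphi_b. \tag{9}$$

*This reward recurs every $k$ steps.* Let $b\le t<a$ with $t\equiv b\pmod k$. The time elapsed since the latest Join at or before $t$ is a multiple of $k$ less than $H$. It is thus at most $H-k<D$, and so $e_t=0$. By (2)–(4),

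$$\gamma V_{t+1}\ge\gamma S_{t+1}=U_t\ge V_t-d_t.$$

It follows that

$$p_{t+k+D}-p_{t+D}=\gamma^t\big(\gamma\sigma_{t+1}(y)-\sigma_t(y)\big)\ \ge\ -\varphi_{t+1}-d_t. \tag{10}$$

Add (9) to the inequalities (10) for $t=b,b+k,\dots,a-k$. The indices of the terms $\varphi$ are distinct and at most $a$, so

$$p_{a+D}\ge u/L-2\delta.$$

*The algorithm collects this reward.* Since $H>D$, the moves at times $a+1,\dots,a+D$ are Keep moves. Hence $\gamma^{a+D}e_{a+D}=p_{a+D}\ge u/L-2\delta$.

Sum this over the $2L$ values of $a$, and apply (7) with $j=J+1$. We obtain $2u-4L\delta\le u+\delta$. Thus $\delta\ge u/(4L+1)\ge u/(5L)$, a contradiction. ∎

*Proof of Theorem 3.* Suppose that an episode ends at step $j\le J$, and write $d=d_j$. Then $d\ge\varepsilon_ju\ge\varepsilon_0u$. By (8), the earlier defects of the episode sum to at most $d/(2N)$. So (6) gives

$$\sum_{t=0}^jz_t\ \ge\ \frac d{2N}.$$

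For $0\le t\le j$, inequalities (4) and (7) give

$$\gamma^tx_t\le\gamma^tV_t\le u+\sum_{i=0}^td_i\le\frac d{\varepsilon_0}+2d\le\frac{3d}{\varepsilon_0}.$$

Since $\gamma\ge1/2$, we get $\sum_{t=0}^jx_t\le3(J+1)2^Jd/\varepsilon_0$. Thus $\sum z_t\ge\eta\sum x_t$ within each episode. Summing over the episodes and using (5),

$$ON\ \ge\ (1-\gamma+\eta)\sum_tx_t\ \ge\ (1+\eta)\,\frac{OPT}{P(m)}.\qquad∎$$

## D Peek Charge

**Lemma 3.** *For every nonnegative step function $\ell$ on $[h,k]$, some $\tau\in[h,k]$ satisfies $\ell(\tau)\le c\int_h^{\min\{\tau+h,k\}}\ell$.*

*Proof.* On $[h,k]$, let $\pi(s)=c-c^2(s-2h)_+$, where $v_+=\max\{v,0\}$. We have $c(k-2h)=1/2$ and $c(k-h)=9/8$. Hence $0<\pi\le c$ and $\int_h^k\pi=9/8-1/8=1$.

Draw $\tau$ with density $\pi$. Since $\pi\le c$, every $s\in[h,k]$ satisfies

$$\Pr(\tau+h\ge s)\ \ge\ 1-c(s-2h)_+=\pi(s)/c.$$

Therefore

$$\mathbb E\left[c\int_h^{\min\{\tau+h,k\}}\ell\right]=c\int_h^k\ell(s)\Pr(\tau+h\ge s)\,ds\ \ge\ \mathbb E\,\ell(\tau),$$

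and some value of $\tau$ satisfies the inequality. ∎

*Proof of Theorem 4.* Lemma 3, translated by $\tau_i$, provides $\tau_{i+1}$. The choice uses $M$ only up to $\tau_i+N$. The rewards that determine these values are known at time $\lfloor\tau_i\rfloor+1$, so the algorithm has latency $L$.

Phase $0$ earns $M(\tau_1)$. In phase $i\ge1$, the algorithm receives the rewards of its chosen path at all integer times in $(\tau_i+D,\tau_{i+1}]$. That path earns at most $M(\tau_i+D)$ up to time $\tau_i+D$. So the phase earns at least

$$M(\tau_{i+1})-M(\tau_i+D)=M(\tau_{i+1})-M(\tau_i)-\ell(\tau_i).$$

This also holds when $\tau_{i+1}\le\tau_i+D$, because the left side is then at most $0$.

The intervals of integration in (1) have disjoint interiors. Each jump of $M$ contributes $D$ times its size to $\int_{\mathbb R}\ell$, so this integral equals $D\cdot OPT$. Thus

$$ON\ \ge\ OPT-\sum_{i\ge1}\ell(\tau_i)\ \ge\ (1-cD)\,OPT=\Big(1-\frac{7m}4\Big)OPT.\qquad∎$$

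## E Lower Bounds

*Proof of Theorem 5.* Let $\mu=\lfloor m\rfloor$. The case $\mu=0$ is trivial, so assume $\mu\ge1$, and fix $\xi>0$.

In the lane model, offer a prize $v_i$ at time $ik+D$ for $i=1,2,\dots$, and no other prizes. Let $W_i=v_1+\dots+v_i$. Call the times $(i-1)k+1,\dots,ik$ *block $i$*, and call a block *active* if the algorithm starts a run in it.

The adversary may choose $v_i$ after seeing blocks $1,\dots,i-1$. By Lemma 1(b) and $\mu k\le D$, the algorithm collects $v_i$ only if block $i$ is active and blocks $i+1,\dots,i+\mu$ are inactive.

The adversary plays in rounds. A round starts just after an active block $i$, with all prizes before $v_i$ lost and with $W_i=zv_i$ for some $z\ge1$. Block $1$ is always active, so the first round has $i=1$, $v_1=1$ and $z=1$.

If $z\ge P(\mu)$, the adversary sets all later prizes to $0$. Then $OPT=zv_i\ge P(\mu)\,ON$.

Otherwise it puts $z'=z+\xi$ and offers $v_j=W_{j-1}/(z'-1)$ for $j=i+1,i+2,\dots$. This makes

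$$W_j=\frac{z'}{z'-1}\,W_{j-1}=z'v_j.$$

There are two cases.

*Some block among $i+1,\dots,i+\mu$ is active.* Let $j$ be the first. The prizes $v_i,\dots,v_{j-1}$ are lost, and a new round starts with $(j,z')$ in place of $(i,z)$.

*These $\mu$ blocks are all inactive.* The adversary sets all prizes after $v_{i+\mu}$ to $0$. Then $ON\le v_i$, and

$$\frac{OPT}{v_i}=z\Big(\frac{z'}{z'-1}\Big)^{\mu}\ \ge\ \frac1{1+\xi}\cdot\frac{(z')^{\mu+1}}{(z'-1)^\mu}\ \ge\ \frac{P(\mu)}{1+\xi}.$$

The last step uses that $\zeta^{\mu+1}/(\zeta-1)^\mu$ is minimized over $\zeta>1$ at $\zeta=\mu+1$.

There are at most $2+P(\mu)/\xi$ rounds, each of at most $\mu$ blocks. So $T$, and with it the model, can be fixed in advance. Letting $\xi\to0$ proves the theorem. ∎

*Proof of Theorem 6.* Put $\alpha=2^{1/N}$ and $\theta=\alpha^{-D}\in(1/2,1)$. Take a large integer $T_0$, and use the lane model with $T=T_0+2N+D$.

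*The adversary.* Call a time $a\ge1$ a *mark* if the algorithm starts a run at $a$ and that run contains $a+D$. Let $a_1<a_2<\cdots$ be the marks, and put $a_0=-D$.

Refer to time $t+N+D$ as *slot $t$*. When the prize of slot $t$ is chosen, the outputs up to time $t+D$ are known, and hence so are all marks up to $t$. The adversary gives slot $t$ the prize

$$v(t)=(\alpha-1)\,\alpha^{t-a_i}\qquad\text{for }a_i\le t<a_{i+1}.$$

It stops at the first $t\ge T_0$ that is a mark or lies at least $N$ after the preceding $a_i$. Rename this time $a_I$, where $a_1,\dots,a_{I-1}$ are the marks before it. Then $a_I\le T_0+N$. Slots outside $[a_0,a_I)$ have prize $0$.

For $0\le i<I$, put $X_i=\alpha^{a_{i+1}-a_i}$. Every gap $a_{i+1}-a_i$ exceeds $D$, so $X_i\ge1/\theta$. Also put $X_I=1/\theta$. By Lemma 1(a),

$$OPT=W:=\sum_{i=0}^{I-1}(X_i-1)\ \ge\ (\alpha-1)T_0.$$

For the accounting, we give each slot $t<a_0$ a fictitious unpaid prize $v(t)=(\alpha-1)\alpha^{t-a_0}$. These prizes sum to $1$. With this convention,

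$$v(t)\ge(\alpha-1)\,\alpha^{t-a_{i-1}}\qquad\text{for }1\le i\le I\text{ and all }t<a_i. \tag{11}$$

*The missed prizes.* Partition the slots before $a_I$ into

$$B_0=(-\infty,a_1-N),\qquad B_i=[a_i-N,\ a_{i+1}-N)\quad(1\le i<I),\qquad B_I=[a_I-N,\ a_I).$$

Let $\lambda_i$ be the total unpaid prize in $B_i$. By Lemma 1(b), only runs that start at marks are paid. A run that starts at a mark $a$ is paid only in slots of $[a-N,a-D)$. If $a'$ is a later mark, the run ends before time $a'$, so its paid slots also precede $a'-N-D$.

No slot of $B_0$ is paid, so $\lambda_0=X_0/2$. We claim that, for $1\le i\le I$,

$$\lambda_i\ \ge\ \begin{cases}(1-\theta)X_{i-1}X_i/2&\text{if }X_i<2,\\[2pt](1-\theta)X_{i-1}+X_i/2-1&\text{if }X_i\ge2.\end{cases} \tag{12}$$

For $i<I$, only the run that starts at $a_i$ can be paid in $B_i$. There are three cases.

- Let $i<I$ and $X_i<2$. The gap $a_{i+1}-a_i$ is less than $N$, so $a_{i+1}$ is a mark. The last $D$ slots of $B_i$ are then unpaid, and they precede $a_i$. Summing (11) over them gives the claim.
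- Let $i<I$ and $X_i\ge2$. All slots of $[a_i-D,a_{i+1}-N)$ are unpaid. Those before $a_i$ contribute at least $(1-\theta)X_{i-1}$ by (11). The others contribute $X_i/2-1$.
- Let $i=I$, so that $X_I<2$. At least $D$ slots of $B_I$ are unpaid by Lemma 1(c). The bound (11) increases with $t$, so we may sum it over the first $D$ slots of $B_I$. This gives $(1/\theta-1)X_{I-1}/2$, as claimed.

*Telescoping.* Let $\Phi(X)=(\theta-\tfrac12)(X-2)_+$. We deduce from (12) that

$$\lambda_i\ \ge\ (1-\theta)(X_{i-1}+X_i-2)+\Phi(X_i)-\Phi(X_{i-1}). \tag{13}$$

If $X_i\ge2$, the bound in (12) exceeds $(1-\theta)(X_{i-1}+X_i-2)$ by exactly $\Phi(X_i)$. If $X_i<2$, then $\Phi(X_i)=0$ and the excess is

$$\frac{1-\theta}2(2-X_{i-1})(2-X_i)\ \ge\ -\frac{1-\theta}{\theta}\Big(\theta-\frac12\Big)(X_{i-1}-2)_+\ \ge\ -\Phi(X_{i-1}).$$

Here we used $X_i\ge1/\theta$ and $\theta>1/2$. This proves (13).

Sum (13) over $1\le i\le I$ and add $\lambda_0$. Since $\Phi(X_0)\le(\theta-\tfrac12)X_0$,

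$$\sum_{i=0}^I\lambda_i\ \ge\ \frac{X_0}2+(1-\theta)(2W-X_0)-\Phi(X_0)\ \ge\ 2(1-\theta)W.$$

The real and fictitious prizes total $W+1$, so $ON\le(2\theta-1)W+1$. We have $2\theta-1=2^{k/N}-1$ and $k/N=1/(m+1)$. Letting $T_0\to\infty$ gives the lower bound.

Finally, strict convexity gives $2^s-1<s$ for $0<s<1$, so the bound exceeds $1+m$. The expansion follows from $2^{1/(m+1)}-1=1-(\ln4)\,m+O(m^2)$. ∎
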